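\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1_N}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Consistency Proof for Joint Maximum Likelihood Estimation in Exploratory Item Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint maximum likelihood estimation fits an item factor model by maximizing over person and item parameters together. Chen, Li, and Zhang (2019) proved that a constrained version of this estimator recovers the response probabilities, and the loadings up to a rotation, when the numbers of people and items both diverge, even if most responses are missing. Their argument rests on a concentration inequality whose proof uses symmetrization, the contraction principle, and a bound on the norm of a random matrix. In this paper, we give a short, self-contained proof that needs none of these tools. The probabilistic part consists of Markov's inequality, applied to the square root of the likelihood ratio, and a union bound. The result for the loadings then follows by expanding a square. The proof covers every link function allowed in the original theorems. It also improves the rate of convergence and removes the condition on the smallest singular value of the loading matrix.
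\end{abstract}

\section{Introduction}\label{sec:intro}

Exploratory item factor analysis (IFA) explains the responses of $N$ people to $J$ items by $K$ latent factors. One way to fit such a model is to regard the factor scores as parameters and maximize the joint likelihood. Each new respondent then brings new parameters, so the method is generally inconsistent for a test of fixed length \citep{neyman1948}. Consistency can be restored by letting the test grow with the sample, as \citet{haberman1977} showed for the Rasch model.

\citet{chen2019} established such a result for multidimensional models with a general link function. Their constrained joint maximum likelihood estimator (CJMLE) restricts each person vector and each item vector to a Euclidean ball. If $n$ responses are observed on average, it estimates the matrix of linear predictors with mean squared error of order $\sqrt{(N+J)/n}$ (their Theorems 1 and 3). If, moreover, the smallest singular value of the loading matrix is at least of order $\sqrt J$, it estimates the loadings consistently up to a rotation (their Theorems 2 and 4).

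The available proofs of these error bounds draw on empirical process theory or random matrix theory. \citet{chen2019} invoke Lemma A.1 of \citet{davenport2014}, which controls the centered log-likelihood uniformly over a nuclear-norm ball. That lemma is proved by symmetrization, the contraction principle, and the theorem of \citet{seginer2000} on the norms of random matrices. \citet{cai2013}, who sample entries with replacement, use instead the Rademacher complexity of a max-norm ball, which is bounded through Grothendieck's inequality. Faster rates have been obtained when the log-likelihood is strongly concave in the linear predictor \citep{bhaskar2015,chen2020,chenli2022}. In particular, \citet{chenli2022} reach the optimal rate for exponential family models, by extending a spectral norm bound of \citet{bandeira2016}. Such concavity is not implied by the assumptions of \citet{chen2019}. More recent work pursues finer questions, such as inference for individual parameters in exponential family models \citep[e.g.,][]{huang2026}.

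In this paper, we prove all four theorems of \citet{chen2019} without any concentration inequality for the log-likelihood. We cover the parameter space by small cells. On each cell, the square root of the likelihood ratio is bounded by one product of independent variables, whose expectation is computed directly. A missing response contributes a factor of one to this product, so sparse data need no separate treatment. We then observe that the error in the standardized loadings never exceeds the error in the linear predictors, whatever the singular values may be.

The ideas behind both steps are classical. Bounding the likelihood on each set of a finite cover goes back to \citet{wald1949}. Its combination with the Hellinger affinity is standard in density estimation \citep{wong1995,zhang2006}; see \citet[Proposition D.8]{fchen2025} for a recent statement. The closest use of the affinity that we know in the present context is by \citet{soni2016}, who study matrix completion with binary and other data. Their estimator is a penalized maximizer over a finite grid of factors, whereas the CJMLE ranges over a continuum. Our second step is the orthogonal Procrustes calculation of \citet{schonemann1966}, in the form familiar from the Bures--Wasserstein distance \citep[Theorem 1]{bhatia2019}. Our contribution is to show that these two devices suffice for the whole theory. No result from the works above is used in our proofs.

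Section~\ref{sec:main} sets up the model and states the results, and Section~\ref{sec:disc} comments on the scope of the argument. The complete proofs are in Appendices~\ref{app:one} and~\ref{app:two}.

\section{Consistency of the Constrained Estimator}\label{sec:main}

\subsection{Model and Estimator}

Person $i$ has a parameter $\bth_i\in\mathbb R^K$, and item $j$ has an intercept $d_j$ and loadings $\ba_j\in\mathbb R^K$. We collect them in the $N\times K$ matrix $\Theta$, the vector $\bd$, and the $J\times K$ matrix $A$, and write
\[
M=(m_{ij})_{N\times J}=\one\bd^\top+\Theta A^\top ,
\]
where $\one$ is the vector of $N$ ones. An asterisk marks true values. The responses $Y_{ij}\in\{0,1\}$ satisfy $P(Y_{ij}=1)=f(m^*_{ij})$ for a known link function $f$. Let $W_{ij}=1$ if $Y_{ij}$ is observed and $W_{ij}=0$ otherwise. As in \citet{chen2019}, $K$ is known, and all the variables $Y_{ij}$ and $W_{ij}$ are independent. The joint likelihood is
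\[
L(M)=\prod_{i,j:\,W_{ij}=1} f(m_{ij})^{Y_{ij}}\{1-f(m_{ij})\}^{1-Y_{ij}} .
\]

Put $\bu_i=(1,\bth_i^\top)^\top$ and $\bv_j=(d_j,\ba_j^\top)^\top$, so that $m_{ij}=\bu_i^\top\bv_j$. Given a constant $C$, we call the parameters, and the matrix $M$ they define, \emph{feasible} if
\[
\|\bu_i\|\le C\quad\text{and}\quad\|\bv_j\|\le C\qquad\text{for all } i,j,
\]
where $\|\cdot\|$ is the Euclidean norm. The entries of a feasible matrix lie in $[-C^2,C^2]$. The CJMLE $(\hat\Theta,\hat A,\hat\bd)$ is any maximizer of $L$ over the feasible parameters, and $\hat M$ is the corresponding matrix.

\subsection{Theoretical Properties: Response Probabilities}

We keep the labels that \citet{chen2019} give to their conditions.
\begin{enumerate}
\item[A1.] The true parameters are feasible.
\item[A2.] On $[-C^2,C^2]$, the function $f$ is differentiable with values in $(0,1)$, and
\[
\alpha=\sup_{|x|\le C^2}\frac{|f'(x)|}{f(x)(1-f(x))}<\infty,\qquad
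\beta=\sup_{|x|\le C^2}\frac{f(x)(1-f(x))}{f'(x)^2}<\infty .
\]
\item[A5.] For some $0<n\le NJ$, we have $P(W_{ij}=1)=n/(NJ)$ for all $i,j$.
\end{enumerate}
Complete data correspond to $n=NJ$. With $\|\cdot\|_F$ denoting the Frobenius norm, define
\[
D(M)=\frac{\|M-M^*\|_F^2}{NJ},\qquad \delta=\frac{(K+1)(N+J)}{n},
\]
and
\begin{equation}\label{eq:eps}
\varepsilon=16\beta\delta\left\{\log(1+2/\delta)+4\alpha C^2+1\right\}.
\end{equation}
The quantity $\delta$ is roughly the number of parameters per observed response.

\begin{theorem}\label{thm:one}
Under A1, A2, and A5, for all $N$, $J$, and $n$,
\begin{equation}\label{eq:main}
P\bigl(D(\hat M)>\varepsilon\bigr)\le e^{-(K+1)(N+J)} .
\end{equation}
In particular, with probability at least $1-1/(N+J)$,
\begin{equation}\label{eq:orig}
\frac1{NJ}\|\hat M-M^*\|_F^2\le C_2\sqrt{\frac{N+J}{n}},
\end{equation}
where $C_2=\sqrt{K+1}\,\max\{16\beta(4\alpha C^2+3),\,4C^4\}$.
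\end{theorem}

The proof is in Appendix~\ref{app:one}. Inequality \eqref{eq:orig} is Theorem 3 of \citet{chen2019}, without their requirement $n\ge(N+J)\log(NJ)$, and the case $n=NJ$ is their Theorem 1. The constant $C_2$ involves $f$ and $K$ as well as $C$, as it does in the original proof, which also carries a factor $\sqrt K$ (see display (A.3) of their supplement). Inequality \eqref{eq:main} is stronger, as it replaces the rate $\sqrt\delta$ by $\delta\log(1/\delta)$ when $\delta\to0$.

The response probabilities are recovered at the same rate. Indeed, $|f'|\le\alpha/4$ on $[-C^2,C^2]$, so the average of $\{f(\hat m_{ij})-f(m^*_{ij})\}^2$ over all $i,j$ is at most $\alpha^2D(\hat M)/16$.

\subsection{Theoretical Properties: Loadings}

To speak of the loadings, one must fix the location and scale of the factors.
\begin{enumerate}
\item[A3.] $\one^\top\Theta^*=0$ and $\Theta^{*\top}\Theta^*=NI_K$.
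\end{enumerate}
A \emph{standardized version} of the CJMLE is a reparametrization that meets the same constraints, that is, a triple $(\tilde\Theta,\tilde A,\tilde\bd)$ with
\begin{equation}\label{eq:std}
\hat M=\one\tilde\bd^\top+\tilde\Theta\tilde A^\top,\qquad
\one^\top\tilde\Theta=0,\qquad \tilde\Theta^\top\tilde\Theta=NI_K .
\end{equation}
Such a triple always exists. Since A3 forces $N\ge K+1$, some $(K+1)$-dimensional subspace of $\mathbb R^N$ contains $\one$ and the columns of $\hat\Theta$, and hence the columns of $\hat M$. Let the columns of $\tilde\Theta/\sqrt N$ complete $\one/\sqrt N$ to an orthonormal basis of this subspace, and take $\tilde\bd=\hat M^\top\one/N$ and $\tilde A=\hat M^\top\tilde\Theta/N$.

\begin{theorem}\label{thm:two}
Under A3, every standardized version of the CJMLE satisfies
\begin{equation}\label{eq:load}
\frac1J\|\tilde\bd-\bd^*\|^2+\min_{Q^\top Q=I_K}\frac1J\|A^*-\tilde AQ\|_F^2\le D(\hat M).
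\end{equation}
If A1, A2, and A5 also hold, then
\begin{equation}\label{eq:cons}
\min_{Q^\top Q=I_K}\frac1{JK}\|A^*-\tilde AQ\|_F^2\longrightarrow0\quad\text{in probability}
\end{equation}
whenever $N,J\to\infty$ with $n/(N+J)\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. As $N,J\to\infty$, the condition on $n$ holds for complete data and also when $n\ge(N+J)\log(NJ)$. Thus \eqref{eq:cons} contains Theorems 2 and 4 of \citet{chen2019}. Their condition A4, which bounds the smallest singular value of $A^*/\sqrt J$ away from zero, is not needed. In addition, \eqref{eq:load} and \eqref{eq:main} give a finite-sample bound for the loadings and the intercepts.

\subsection{Extension: Unequal Observation Probabilities}

Suppose that A5 is replaced by $P(W_{ij}=1)=p_{ij}$, where the $p_{ij}$ may depend on the true parameters, and put $n=\sum_{i,j}p_{ij}>0$. Writing $p_{ij}$ for $p$ in display \eqref{eq:EZ} below shows that \eqref{eq:main} holds with $D(M)$ replaced by $n^{-1}\sum_{i,j}p_{ij}(m_{ij}-m^*_{ij})^2$. If $p_{ij}\ge cn/(NJ)$ for a constant $c>0$, this weighted loss is at least $cD(M)$, so \eqref{eq:cons} remains true. Earlier results for unequal probabilities are given by \citet{cai2013} and \citet{chenli2022}.

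\section{Discussion}\label{sec:disc}

We have derived the consistency theory of the CJMLE from a first-moment bound and a Procrustes calculation. The argument is short because it does not approximate the log-likelihood by its mean. It only shows that distant parameters are unlikely to fit the data as well as the truth does. For the same reason, it needs no second derivative of $f$ and no concavity. It applies, for instance, to the logistic link with a guessing parameter, whose log-likelihood is not concave. It also applies to any feasible estimate with $L(\hat M)\ge L(M^*)$, whether or not that estimate is a global maximizer.

The method has two limitations. First, covering at a single scale costs the logarithm in \eqref{eq:eps}. For the logistic link, and under a mild lower bound on $n$, \citet{chenli2022} show that this factor can be removed. Second, the count of cells uses the fact that there are $K$ factors. The argument therefore does not replace those of \citet{davenport2014} and \citet{cai2013} for their larger classes of approximately low-rank matrices.

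\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Write $s_1=\sqrt f$ and $s_0=\sqrt{1-f}$, so that $P(Y_{ij}=y)=s_y(m^*_{ij})^2$. Condition A2 enters only through the following lemma. Its second part is, up to the constant, a Hellinger bound also used by \citet{davenport2014}.

\begin{lemma}\label{lem}
For $x,z\in[-C^2,C^2]$,
\[
\max_{y=0,1}|s_y(x)-s_y(z)|\le\frac\alpha2|x-z|
\qquad\text{and}\qquad
\sum_{y=0}^1s_y(x)s_y(z)\le1-\frac{(x-z)^2}{16\beta}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $|s_y'|=|f'|/(2s_y)\le\alpha/2$. For the second, let $h=s_1-s_0$. Since $s_0+s_1\ge1$, we have $|h'|=|f'|(s_0+s_1)/(2s_0s_1)\ge1/(2\sqrt\beta)$. The mean value theorem and the identity $s_0^2+s_1^2=1$ give
\[
\frac{(x-z)^2}{4\beta}\le\{h(x)-h(z)\}^2\le2\sum_y\{s_y(x)-s_y(z)\}^2=4-4\sum_ys_y(x)s_y(z).\qedhere
\]
\end{proof}

\paragraph{Cells.}
The ball of radius $C$ in $\mathbb R^{K+1}$ is covered by at most $(1+2/\delta)^{K+1}$ closed balls of radius $C\delta$. This is the usual volume bound: take as centers a maximal set of its points at mutual distances greater than $C\delta$, and note that the balls of radius $C\delta/2$ around them are disjoint and lie in a ball of radius $C+C\delta/2$.

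Assign one covering ball to each of the $N+J$ vectors $\bu_i,\bv_j$. The matrices arising from feasible vectors in the assigned balls form a \emph{cell}. The cells cover all feasible matrices. As $(K+1)(N+J)=n\delta$, there are at most $(1+2/\delta)^{n\delta}$ of them. Two matrices $M,M'$ in the same cell satisfy
\begin{equation}\label{eq:diam}
|m_{ij}-m'_{ij}|\le C\|\bu_i-\bu_i'\|+C\|\bv_j-\bv_j'\|\le4C^2\delta .
\end{equation}

\paragraph{One expectation.}
Call a cell \emph{bad} if it contains a matrix $M$ with $D(M)>\varepsilon$. Fix a bad cell and one such $M$ in it; neither depends on the data. By \eqref{eq:diam} and the first part of Lemma~\ref{lem}, every $M'$ in the cell satisfies
\begin{equation}\label{eq:Z}
\sqrt{\frac{L(M')}{L(M^*)}}\le Z:=\prod_{i,j:\,W_{ij}=1}\frac{s_{Y_{ij}}(m_{ij})+2\alpha C^2\delta}{s_{Y_{ij}}(m^*_{ij})} .
\end{equation}
Let $p=n/(NJ)$. We use independence, then the second part of Lemma~\ref{lem} with $s_0+s_1\le2$ and $1+x\le e^x$, and finally $D(M)>\varepsilon$:
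\begin{equation}\label{eq:EZ}
\begin{aligned}
EZ&=\prod_{i,j}\Bigl[1-p+p\sum_{y=0}^1s_y(m^*_{ij})\{s_y(m_{ij})+2\alpha C^2\delta\}\Bigr]\\
&\le\exp\Bigl[\sum_{i,j}p\Bigl\{4\alpha C^2\delta-\frac{(m_{ij}-m^*_{ij})^2}{16\beta}\Bigr\}\Bigr]\\
&\le\exp\Bigl(4\alpha C^2n\delta-\frac{n\varepsilon}{16\beta}\Bigr)
=(1+2/\delta)^{-n\delta}e^{-n\delta}.
\end{aligned}
\end{equation}

\paragraph{Union bound.}
By A1, $L(\hat M)\ge L(M^*)$. If $D(\hat M)>\varepsilon$, then $\hat M$ lies in a bad cell, and \eqref{eq:Z} shows that $Z\ge1$ for that cell. By Markov's inequality, $P(Z\ge1)\le EZ$ for each bad cell. Summing \eqref{eq:EZ} over at most $(1+2/\delta)^{n\delta}$ bad cells gives $P(D(\hat M)>\varepsilon)\le e^{-n\delta}$, which is \eqref{eq:main}.

To deduce \eqref{eq:orig}, note that $e^{-n\delta}\le1/(N+J)$. If $\delta\le1$, the inequality $\log(1+x)\le\sqrt x$ gives $\varepsilon\le16\beta(4\alpha C^2+3)\sqrt\delta$. If $\delta>1$, feasibility alone gives $D(\hat M)\le4C^4\le4C^4\sqrt\delta$. \qed

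\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Take a singular value decomposition $\tilde A^\top A^*=\sum_{k=1}^K\sigma_k\bx_k\bz_k^\top$, where $\sigma_k\ge0$ and $(\bx_k)$, $(\bz_k)$ are orthonormal bases of $\mathbb R^K$. The matrix $Q=\sum_k\bx_k\bz_k^\top$ is orthogonal, and
\[
\|A^*-\tilde AQ\|_F^2=\|A^*\|_F^2+\|\tilde A\|_F^2-2\sum_k\sigma_k .
\]
On the other hand, $\hat M-M^*=\one(\tilde\bd-\bd^*)^\top+\tilde\Theta\tilde A^\top-\Theta^*A^{*\top}$. Expanding the square and using A3 and \eqref{eq:std}, we get
\[
\frac1N\|\hat M-M^*\|_F^2=\|\tilde\bd-\bd^*\|^2+\|A^*\|_F^2+\|\tilde A\|_F^2-\frac2N\tr\bigl(\tilde\Theta^\top\Theta^*A^{*\top}\tilde A\bigr).
\]
The trace equals $\sum_k\sigma_k(\tilde\Theta\bx_k)^\top(\Theta^*\bz_k)$. It is at most $N\sum_k\sigma_k$, because $\tilde\Theta\bx_k$ and $\Theta^*\bz_k$ both have length $\sqrt N$. Comparing the two displays and dividing by $J$ proves \eqref{eq:load}.

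If $n/(N+J)\to\infty$, then $\delta\to0$ and so $\varepsilon\to0$. Hence \eqref{eq:cons} follows from \eqref{eq:load} and \eqref{eq:main}. \qed

\end{document}
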